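# Complete Neural Networks for Euclidean Graphs at Half the Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Many invariant networks for point clouds apply a Weisfeiler–Leman (WL) procedure to the Gram matrix, at a cost exponential in the order of the procedure. The lowest order known to separate all point clouds in $\mathbb R^d$, up to permutations and orthogonal transformations, has been $d-1$. We prove that order $d/2+O(\sqrt d)$ suffices, whatever the number $n$ of points. We also prove that eleven iterations of the test of order $d-2$ suffice for every $d\ge9$. Neither result requires a genericity assumption. As a consequence, we obtain a continuous, piecewise polynomial, complete network that can be evaluated in $n^{d/2+O(\sqrt d)}$ operations.

## 1 Introduction

A point cloud is a list of $n$ vectors in $\mathbb R^d$. A model for such data should ignore the order of the vectors and the choice of orthonormal coordinates. It is *complete* if it ignores nothing else. A standard way to build such models is to view the Gram matrix as a weighted graph, called a *Euclidean graph*, and apply a graph neural network (GNN) that simulates the $k$-WL test. The resulting test on point clouds is the *vanilla $k$-EWL test*. It stores $n^k$ colors, so the order $k$ governs its cost.

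Hordan, Amir, Gortler and Dym [9] proved that this test is complete for $k=d$, and that order $d-1$ is enough if determinants are added to the messages. Delle Rose, Kozachinskiy, Rojas, Petrache and Barceló [4] reached order $d-1$ using distances alone. To our knowledge this has remained the best bound in every dimension. Both arguments spend one index of the tuple on each dimension that they reconstruct. This suggests two questions.

**Question 1.** Is a test of order substantially below $d$ complete in $\mathbb R^d$?

**Question 2.** Can a continuous, complete network be evaluated in substantially fewer than $n^d$ operations?

We answer both positively. The idea is that one well-chosen point usually reveals two directions to the test. Clouds on which this fails persistently turn out to be so symmetric that they can be recognized directly.

Our main results are:

1. For every $d\ge 9$, eleven iterations of vanilla $(d-2)$-EWL are complete in $\mathbb R^d$ (Theorem 3.1).
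2. Vanilla $k$-EWL is complete in $\mathbb R^d$ for $k=d/2+O(\sqrt d)$ (Theorem 3.2).
3. A continuous GNN of width $2dn+1$ is complete and uses $n^{d/2+O(\sqrt d)}$ operations (Theorem 4.2). The construction in [9] uses $O(n^{d+1}\log n)$.

**Scope.** Reflections count as symmetries throughout. We do not improve the known order for $d\le8$. The second and third results are asymptotic in $d$, and they use a number of iterations polynomial in $n$.

### 1.1 Related Work

**Euclidean WL.** The distance-based test of order one is incomplete in $\mathbb R^3$ [13]. Three iterations of order $d-1$ are complete in $\mathbb R^d$, while order two is incomplete in $\mathbb R^6$ [4]. A network simulating the complete test in $\mathbb R^3$ appears in [10].

**Other complete constructions.** The continuous invariants of [15] also enumerate subsets of about $d$ points. Degree bounds for separating polynomials are proved in [11]. Dym, Amir, Dang and Morris [6] give a complete geometric message-passing architecture in $\mathbb R^3$. Their hardest case consists of color-balanced clouds, and the same balance condition arises in our proof of Theorem 3.1. Congruence can be decided in time $O(n^{\lceil d/3\rceil}\log n)$ [2], but that algorithm does not compute a continuous invariant.

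**Sources of the methods.** Pikhurko, Veith and Verbitsky [12] distinguish $n$-vertex graphs with quantifier rank $(n+3)/2$ by choosing vertices that also split a class. Our two-for-one accounting is a linear-algebraic analog of theirs. Bounds in terms of $n$, including the bound $0.15n+o(n)$ of [14], do not help when $n$ is large compared with $d$. We also use the tensor language of [8], closest pairs as in congruence testing [2], and the polynomial method for spherical codes [5]. The halving argument in the appendix is modeled on strongly minimal sets [1].

### Mathematical Notation

For $X,Y\in\mathbb R^{d\times n}$, we write $X\cong Y$ if they differ by an orthogonal transformation and a permutation of the columns. Translations can be handled by centering. An invariant is *complete*, or *separating*, if it takes equal values only on such pairs. Double braces denote multisets. Regular simplices are centered at the origin. A *cross-polytope* consists of an orthogonal basis of vectors of equal length, together with their negatives.

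## 2 Euclidean Graph Isomorphism Tests

**Vanilla $k$-EWL.** Let $k\ge2$. The initial color $\mathbf C_0(\mathbf i)$ of $\mathbf i\in[n]^k$ is the Gram matrix of $x_{i_1},\dots,x_{i_k}$. Write $\mathbf i[j\backslash s]$ for $\mathbf i$ with its $s$-th entry replaced by $j$. The update is
$$
\mathbf C_{t+1}(\mathbf i)=\Big(\mathbf C_t(\mathbf i),\ \{\!\{\,(\mathbf C_t(\mathbf i[j\backslash1]),\dots,\mathbf C_t(\mathbf i[j\backslash k])) : j\in[n]\,\}\!\}\Big).
$$
After $T$ iterations, the test outputs the multiset of the colors $\mathbf C_T(\mathbf i)$.

**Colored clouds.** A *colored cloud* $X$ is a finite set of pairs (vector, color). We use one letter $x$ for a point and its vector, and write $c(x)$ for its color. Colors are real numbers. We may *append* further numbers to a color, using a fixed injection $\mathbb R^2\to\mathbb R$. We write $E(X)$ for the span of the vectors and $\dim X$ for its dimension. An isomorphism is a bijection that preserves colors and inner products. A matrix is regarded as the cloud of its distinct columns, colored by multiplicity.

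Two constructions will recur.

- For $x\in X$, the cloud $X_x$ is obtained by appending the indicator of $x$ to the colors. For a tuple $q$ of points, $X_q$ is defined by iterating.
- For $0\ne v\in E(X)$, the cloud $X/v$ is obtained by appending $\langle x,v\rangle$ to the color of each $x$ and projecting onto $v^\perp$.

If $\|v\|=\|v'\|$ and $X/v\cong Y/v'$, then $X\cong Y$.

**Terms.** Following [8], a *term* is built from the atoms $c(u)$ and $\langle u,u'\rangle$, where $u,u'$ are variables ranging over the points. We may apply any function $\mathbb R^s\to\mathbb R$ to $s$ terms, and we may sum a term over a variable. An *$m$-term* uses at most $m$ variable names, which may be reused. Its *depth* is the nesting depth of its sums. Terms can express equality, Boolean operations, counts and quantifiers.

We write $X\equiv_{m,t}Y$ if all closed $m$-terms of depth at most $t$ have the same value on $X$ and $Y$. The next four lemmas are known in substance. We prove them in the form we need.

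**Lemma 2.1.** *Let $\tau$ be a $(k+1)$-term of depth at most $t$, with its free variables assigned to specified entries of $(x_{i_1},\dots,x_{i_k})$. Its value is a function of $\mathbf C_{t+1}(\mathbf i)$, and this function does not depend on $X$.*

*Proof.* First rewrite $\tau$ using sums over the $n$ columns. Divide each summand by the multiplicity of the summation variable, and express multiplicities as $\sum_{u'}\mathbf 1[\|u-u'\|=0]$. This removes the color atoms and adds at most one to the depth.

We show by induction that a rewritten term of depth $s$ is determined by $\mathbf C_s(\mathbf i)$. This is clear for $s=0$. For the inductive step it suffices to treat a sum $\sum_u\sigma$. The term $\sigma$ is a function of atoms and of sums of depth at most $s-1$, each with at most $k$ free variables. When $u=x_j$, each of these is evaluated within $\mathbf i$ or within some $\mathbf i[j\backslash a]$. Hence $\mathbf C_s(\mathbf i)$ determines the multiset of summands. ∎

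Centered inner products are expressions of depth two in the distances. Our results therefore also hold for the distance-based test of [4], with two more iterations.

**Lemma 2.2.** *If $X\equiv_{m+1,t+1}Y$, then for each $x\in X$ there is $y\in Y$ with $\|y\|=\|x\|$, with $X_x\equiv_{m,t}Y_y$, and, if $x\neq0$, with $X/x\equiv_{m,t}Y/y$.*

*Proof.* Suppose that for every $y$, some $(m+1)$-term $\tau_y(u)$ of depth at most $t$ takes different values at $x$ and $y$. Then $\sum_u\prod_y\mathbf 1[\tau_y(u)=\tau_y(x)]$ is positive on $X$ and zero on $Y$, a contradiction. So some $y$ agrees with $x$ on all such terms. A closed $m$-term on $X_x$ or $X/x$ becomes such a term when the extra variable is reserved for $x$. ∎

The next lemma is a colored version of the theorem of [4], and its proof uses their reflection argument.

**Lemma 2.3.** *Let $D\ge2$. If $\dim X,\dim Y\le D$ and $X\equiv_{D,D+1}Y$, then $X\cong Y$.*

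*Proof.* The case $\dim X=0$ is trivial. By Lemma 2.2 and induction, we may assume $D=2$. Call the multiset of triples $(c(z),\|z\|,\langle x,z\rangle)$, for $z\in X$, the *profile* of $x$. If $\dim X=1$, then $\dim Y=1$, and the profile of a nonzero point determines the cloud.

Otherwise, choose independent $x,x'\in X$ whose lines make the smallest angle. The cloud $Y$ has the same smallest angle, and it contains a pair with the same Gram matrix and profiles. Move that pair onto $x,x'$. For a fixed color, let $\nu$ be the difference between the indicator functions of its classes in $X$ and $Y$.

Equality of profiles says that $\nu$ changes sign under reflection in either line. In particular, it vanishes on both lines. By minimality, it also vanishes in a smallest sector between them. The images of this closed sector under the group generated by the two reflections cover the plane, so $\nu=0$. ∎

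**Lemma 2.4.** *If $N$ unit vectors in $\mathbb R^D$ have pairwise inner products at most $\alpha\in(0,1)$, then*
$$N\alpha\,(3/D-4\alpha^2)\le1+3\alpha-4\alpha^3 .$$
*Equality requires every pairwise inner product to be $\alpha$ or $-2\alpha$.*

*Proof.* Sum $f(s)=(s-\alpha)(s+2\alpha)^2=s^3+3\alpha s^2-4\alpha^3$ over the entries $g_{ij}$ of the Gram matrix. The sum is at most $Nf(1)$. On the other hand, $\sum g_{ij}^3=\|\sum x_i^{\otimes3}\|^2\ge0$ and $\sum g_{ij}^2\ge N^2/D$. ∎

## 3 Orders $d-2$ and $d/2+O(\sqrt d)$ are Complete

**Theorem 3.1.** *Let $d\ge9$ and $X,Y\in\mathbb R^{d\times n}$. Eleven iterations of vanilla $(d-2)$-EWL give $X$ and $Y$ the same output if and only if $X\cong Y$.*

*Proof.* The test is invariant, so we only need to prove separation. Call a colored cloud $X$ *$D$-hard* if there is $Y\not\cong X$ with $\dim X,\dim Y\le D$ and $X\equiv_{D-1,D+1}Y$.

It suffices to show that no cloud is $9$-hard. Indeed, suppose the outputs agree and $\dim X\ge\dim Y$. Choose $\max(0,\dim X-9)\le d-9$ independent columns of $X$. By Lemma 2.1, some columns of $Y$ agree with them on all $(d-1)$-terms of depth at most $10$. In each cloud, append the inner products with the chosen columns and project away their span. The resulting clouds have dimension at most $9$ and are related by $\equiv_{8,10}$. If they are isomorphic, then $X\cong Y$.

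A *shell* is a nonempty set consisting of all points with a given color and a given positive norm. A $D$-hard cloud $X$, with partner $Y$, has the following properties.

**(H1)** *If $D\ge3$, every shell sums to zero.*

Suppose the sum is $v\ne0$, and let $v'$ be the corresponding sum in $Y$. Then $\|v\|=\|v'\|$. Since $\langle u,v\rangle$ is a $2$-term of depth one, $X/v\equiv_{D-1,D}Y/v'$. Lemma 2.3 then gives $X\cong Y$.

**(H2)** *If $D\ge4$, then $X/x$ is $(D-1)$-hard for every nonzero $x\in X$.*

This follows from Lemma 2.2. Note that a level set of $\langle x,\cdot\rangle$ on a shell either is parallel to $x$ or becomes a shell of $X/x$. By (H1), its sum is parallel to $x$.

**(H3)** *If $D\ge4$, then $\dim X=D$, and for every shell $S$ the operator $A=\sum_{z\in S}zz^T$ is a positive scalar on $E(X)$.*

The traces of the first $D$ powers of the Gram matrix are $3$-terms of depth at most $D$. Hence $\dim X=\dim Y$, and this dimension is $D$ by Lemma 2.3.

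By the note in (H2), every nonzero point is an eigenvector of $A$. Suppose that two eigenvalues occur, and let $\theta$ be one of them. The depth-one condition $\langle Ax,x\rangle=\theta\|x\|^2$ splits $X$ into two orthogonal parts of positive dimension. It does the same to $Y$. Corresponding parts have dimension at most $D-1$ and are related by $\equiv_{D-1,D}$. Lemma 2.3 gives $X\cong Y$.

**(H4)** *Let $D\ge5$, and suppose that all shells of $(D-1)$-hard clouds have at least $s$ points. Then a shell $S$ of $X$ with $|S|\le2s$ is a regular simplex or a cross-polytope.*

Fix $y\in S$. Fewer than $2s$ points of $S$ are not parallel to $y$, so by (H2) they all have the same inner product with $y$. By (H1), this product is $0$ if $-y\in S$ and is $-\|y\|^2/(|S|-1)$ otherwise. By symmetry of the inner product, the same alternative holds for all $y$.

We now bound the sizes of shells from below.

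*For $D=4$, every shell has at least $6$ points.* By (H1) and (H3), a smaller shell is a regular simplex $\{u_1,\dots,u_5\}$. By the note in (H2), each nonzero point is parallel to the sum of a nonempty proper subset of this simplex. It therefore has the form $\alpha u_i$ or $\alpha(u_i+u_j)$ with $i\ne j$.

For distinct $i,j,l$, the vectors $u_l$, $u_i$, $u_l+u_i$ and $u_i+u_j$ have squared cosines $1$, $1/16$, $3/8$ and $1/6$ with $u_l$. Fix a color, a number $\alpha\neq0$ and an index $l$. Since these four values differ, the points $\alpha u_i$ $(i\ne l)$ of that color, if any, form a shell of $X/u_l$. So do the points $\alpha(u_l+u_i)$ $(i\ne l)$. Each of these shells lies in a regular tetrahedron, and by (H1) it contains all four vertices.

Varying $l$, we see that in each color $X$ contains all five points $\alpha u_i$ or none, and all ten points $\alpha(u_i+u_j)$ or none. This description is expressed by closed $3$-terms of depth at most $3$, so it also holds for $Y$. An isometry between the two simplices then maps $X$ onto $Y$, a contradiction.

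*For $D=5$, every shell has at least $13$ points.* By (H4), a smaller shell $S$ is a simplex or a cross-polytope. A simplex would give a five-point shell in $X/y$ for $y\in S$. So $S$ is a cross-polytope.

For nonzero $x\in X$, a level set of $\langle x,\cdot\rangle$ on $S$ with positive value has at most five points. It cannot become a shell of $X/x$, so it is parallel to $x$. Thus $X$ lies on the axes of $S$. By (H1) and (H3), every shell is a multiple of $S$. This description again transfers to $Y$ and gives $X\cong Y$.

*For $D=6$, every shell has at least $27$ points.* By (H4), a smaller shell is a simplex or a cross-polytope. Either one gives a shell with at most ten points in a $5$-hard cloud.

Finally, suppose that a $9$-hard cloud exists. In one of its shells, let $\rho\in(-1,1)$ be the largest cosine between distinct points, and let $y$ belong to a pair attaining it. The points of the shell at cosine $\rho$ from $y$ become a shell of $X/y$, in which all cosines are at most
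$$\frac{\rho-\rho^2}{1-\rho^2}=\frac{\rho}{1+\rho}.$$
Three such steps give a shell of a $6$-hard cloud with all cosines strictly below $1/4$. Lemma 2.4, with $D=6$ and $\alpha=1/4$, bounds its size by $27$. Equality would force all cosines to be $-1/2$, which is impossible for more than three vectors. This contradicts the lower bound of $27$. ∎

Our main theorem saves almost half of the indices.

**Theorem 3.2.** *There is an absolute constant $c_0$ with the following property. Let*
$$k\ge d/2+c_0\sqrt d,\qquad T\ge(n^{10}+20)(3n+1)+1 .$$
*For all $X,Y\in\mathbb R^{d\times n}$, $T$ iterations of vanilla $k$-EWL give $X$ and $Y$ the same output if and only if $X\cong Y$.*

*Proof idea.* Suppose the test can recognize an orthogonal decomposition of the space. If some point has nonzero components in two summands, fixing it reveals both components. One index then removes two dimensions. If no such point exists, the summands can be treated separately with the same indices.

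The difficulty lies in clouds with no recognizable decomposition. We choose one that is extremal for a potential measuring the excess over the rate of two dimensions per index. A closest-pair argument and a halving argument show that it contains a highly homogeneous family of small subspaces. Extremality then forces these subspaces to be the axes of a simplex or a cross-polytope, and forces every point to lie in the span of two axes. Such a cloud is identified with three variables. The full proof is in Appendix A.

Linear growth in $d$ is unavoidable. Cai, Fürer and Immerman [3] construct non-isomorphic graphs on $d=O(k)$ vertices that $k$-WL does not distinguish. Adding $dI$ to their adjacency matrices gives Gram matrices of two clouds in $\mathbb R^d$ that vanilla $k$-EWL does not distinguish.

## 4 EWL-Equivalent GNNs

We turn the test into a network by the method of [9]. For $z_1,\dots,z_N\in\mathbb R^s$, put
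$$\mathbf{Embed}_\theta(z_1,\dots,z_N)=\big(\langle b_j,\operatorname{sort}(a_j^Tz_1,\dots,a_j^Tz_N)\rangle\big)_{j=1}^{2e+1},$$
where $\theta$ lists the vectors $a_j\in\mathbb R^s$ and $b_j\in\mathbb R^N$.

**Theorem 4.1** (Dym and Gortler [7]). *Let $Z\subseteq\mathbb R^{s\times N}$ be a semialgebraic set of dimension at most $e$ that is invariant under column permutations. For almost every $\theta$, the map $\mathbf{Embed}_\theta$ separates the permutation orbits in $Z$.*

Take the least integers $k,T$ allowed by Theorem 3.2, and let $e=dn$. Define a network $F_\phi$ by starting from $\mathbf C_0$ and replacing each update by
$$\mathbf C_{t+1}(\mathbf i)=\mathbf{Embed}_{\theta_t}\Big(\big(\mathbf C_t(\mathbf i),\mathbf C_t(\mathbf i[j\backslash1]),\dots,\mathbf C_t(\mathbf i[j\backslash k])\big)_{j=1}^n\Big).$$
The output is $\mathbf{Embed}_{\theta_T}$ applied to the final colors, and $\phi=(\theta_0,\dots,\theta_T)$.

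**Theorem 4.2.** *The map $F_\phi:\mathbb R^{d\times n}\to\mathbb R^{2dn+1}$ is invariant, continuous and piecewise polynomial. It is separating for almost every $\phi$. For fixed $d$, it can be evaluated in $n^{d/2+O(\sqrt d)}$ arithmetic operations and comparisons.*

*Proof.* The first assertion follows from the construction. Fix the parameters of the layers preceding a given layer. The possible inputs to that layer, with all their column permutations, form a finite union of semialgebraic images of $\mathbb R^{d\times n}$. This set has dimension at most $dn$. By Theorem 4.1, almost every choice of the layer's parameters is injective on the multisets that occur.

The set of $\phi$ for which all layers are injective in this sense is semialgebraic, and it has full measure by Fubini's theorem. For such $\phi$ the network simulates the test, so Theorem 3.2 applies.

For fixed $d$, each layer costs $O(n^{k+3})$ operations, and there are $O(n^{11})$ layers. ∎

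### Future Work

The question from [4] of whether order two is complete in $\mathbb R^4$ and $\mathbb R^5$ remains open, as does the completeness of order $d-2$ for $4\le d\le8$. We do not know the best coefficient of $d$ in Theorem 3.2, or whether its number of iterations can be made independent of $n$.

## References

1. J. Baldwin and A. Lachlan. On strongly minimal sets. *J. Symbolic Logic* 36, 1971.
2. P. Brass and C. Knauer. Testing the congruence of $d$-dimensional point sets. *SoCG*, 2000.
3. J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
4. V. Delle Rose, A. Kozachinskiy, C. Rojas, M. Petrache and P. Barceló. Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points. *NeurIPS*, 2023. Extended version: arXiv:2303.12853.
5. P. Delsarte, J.-M. Goethals and J. Seidel. Spherical codes and designs. *Geom. Dedicata* 6, 1977.
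6. N. Dym, T. Amir, G. C. Dang and C. Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384.
7. N. Dym and S. J. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.
8. F. Geerts and J. Reutter. Expressiveness and approximation properties of graph neural networks. *ICLR*, 2022.
9. S. Hordan, T. Amir, S. J. Gortler and N. Dym. Complete neural networks for complete Euclidean graphs. *AAAI*, 2024. arXiv:2301.13821.
10. S. Hordan, T. Amir and N. Dym. Weisfeiler Leman for Euclidean equivariant machine learning. *ICML*, 2024.
11. S. Hordan, H. Derksen, M. Petrache and N. Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612.
12. O. Pikhurko, H. Veith and O. Verbitsky. The first order definability of graphs: upper bounds for quantifier rank. arXiv:math/0311041.
13. S. Pozdnyakov and M. Ceriotti. Incompleteness of graph neural networks for points clouds in three dimensions. *Mach. Learn. Sci. Technol.* 3, 2022.
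14. T. Schneider and P. Schweitzer. An upper bound on the Weisfeiler-Leman dimension. arXiv:2403.12581.
15. D. Widdowson and V. Kurlin. Recognizing rigid patterns of unlabeled point clouds by complete and continuous isometry invariants with no false negatives and no false positives. *CVPR*, 2023.

## Appendix A: Proof of Theorem 3.2

Fix $n$. Every cloud $X$ below is colored and has at most $n$ points. The clouds $Y$ with which it is compared are arbitrary.

### A.1 Definable Objects

A function on $X^s$, with $s\le10$, is *definable* if it is given by a $10$-term. Two tuples have the same *type* if all definable functions agree on them. Since $X$ is finite, a function is definable exactly when it is constant on types.

Depth $n^{10}+10$ always suffices for a definable function. Indeed, the partition of $X^{10}$ induced by terms of depth at most $t$ determines the partition for depth $t+1$, which refines it. These partitions therefore stabilize by depth $n^{10}$, and unused arguments can then be averaged out.

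Sets and relations are definable if their indicators are. A map $a\mapsto v(a)$ from tuples to $E(X)$ is definable if $\langle v(a),x\rangle$ is. A map to operators on $E(X)$ is definable if $\langle A(a)x,y\rangle$ is. A map to subspaces is definable if the corresponding orthogonal projections are. An object is *$q$-definable* if it is obtained from a definable map by fixing some arguments to be the tuple $q$. Such an object is definable in $X_q$.

The usual operations of linear algebra preserve definability. To see this, let $F=\sum_{x\in X}xx^T$, acting on $E(X)$. Its powers are definable through powers of the Gram matrix, and $F^{-1}$ is a polynomial in $F$. The identities
$$\langle v,v'\rangle=\sum_{x,y}\langle v,x\rangle\langle F^{-2}x,y\rangle\langle y,v'\rangle,\qquad \operatorname{tr}A=\sum_x\langle Ax,F^{-1}x\rangle$$
handle inner products, products of operators and traces.

Consequently, the spectrum of a definable symmetric operator $A(a)$ depends only on the type of $a$. Its spectral projections are polynomials in $A(a)$ with coefficients depending only on that type, so they are definable. Applying this to sums of operators $vv^T$ or of projections, we find that spans and sums of definable families are definable, as are their dimensions and orthogonal complements. We use these constructions with at most five arguments, so ten variables are enough.

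### A.2 Reductions

Put $\Delta=n^{10}+20$ and
$$\mu(X)=1+\dim X+2|X|-\#\{\text{colors of }X\}\le3n+1 .$$
Let $w(X)$ be the least $m\ge10$ such that $X\equiv_{m,\Delta\mu(X)}Y$ implies $X\cong Y$. We will bound the *excess*
$$h(X)=2w(X)-\dim X .$$

Consider four operations:

- **(O1)** Append a definable function to the colors.
- **(O2)** Pass to $X/v$, where $v\neq0$ is a definable vector.
- **(O3)** Pass to $X_x$, where $x\in X$.
- **(O4)** Given a partition of $X$ into mutually orthogonal unions of color classes, pass to one part.

**Lemma A.1.** *Operations (O1) and (O2) do not decrease $w$, and (O3) decreases it by at most one. In (O4), some part $X'$ has $w(X')\ge w(X)$.*

*Proof.* An operation either merely renames the colors, which preserves $w$, or lowers $\mu$. In the second case, at least $\Delta$ extra levels of depth are available on $X$. For (O3), we can thus apply Lemma 2.2.

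For (O1) and (O2), perform the operation on $Y$ using the same term. In (O2), this means writing $v=\sum_x f(x)x$ with the definable function $f(x)=\langle F^{-1}v,x\rangle$. The corresponding vector of $Y$ has the same norm, since that norm is a closed term. The new atoms are $10$-terms of depth at most $\Delta$ in the old ones. Substituting them shows that equivalence of $X$ and $Y$ implies the required equivalence of the new clouds. An isomorphism between the new clouds gives $X\cong Y$.

For (O4), the same colors partition $Y$, and orthogonality of the parts is expressed by closed terms of depth two. Restricting sums to one part shows that corresponding parts are equivalent. Isomorphisms between the parts combine into an isomorphism $X\cong Y$. ∎

A cloud of dimension zero has $w=10$. Alternating (O3) and (O2) therefore gives $w(X)\le\dim X+10$. In particular, $h(X)\le\dim X+20$.

A *minor* of $X$ is a cloud $X'$ obtained by a sequence of these operations. We identify its points with the points of $X$ from which they came. Two facts follow by induction on the sequence.

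**(M1)** We have $E(X')\subseteq E(X)$. Surviving points are projected orthogonally onto $E(X')$, and discarded points are orthogonal to $E(X')$. Points of equal color in $X'$ have lost the same component, so their mutual distances are unchanged.

**(M2)** Definable functions on $X$ restrict to definable functions on $X'$. Hence definable vectors and subspaces that lie in $E(X')$ remain definable.

For (M2), note that under (O1)–(O3) the old atoms are functions of the new ones. Under (O4), split each sum into a sum over the retained part and finitely many summands, one for each discarded point. Every atom involving a fixed discarded point is a constant.

Call $X$ *irreducible* if it satisfies three conditions:

- Definable functions of one point are constant on color classes.
- The only definable vector is $0$.
- The only definable subspaces are $0$ and $E(X)$.

In an irreducible cloud, every definable symmetric operator is scalar. Every color class has constant norm and sum zero, and it spans $E(X)$ if that norm is positive.

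**Lemma A.2.** *Let $E(X)=U_1\oplus U_2$ be an orthogonal decomposition into definable subspaces, possibly with $U_2=0$. Then $X$ has an irreducible minor $X'$ such that $h(X')\ge h(X)$ and $E(X')$ lies in $U_1$ or in $U_2$.*

*Proof.* Suppose that some $x$ has nonzero components in both summands. Both components are definable in $X_x$. Apply (O3), and then (O2) to each component. This lowers $w$ by at most one and the dimension by two, so it does not lower $h$. The remaining parts of $U_1$ and $U_2$ are still definable.

Repeat until every point lies in one summand. Record membership in $U_1$ by (O1), and use (O4) to pass to a part with largest $w$. We now have a minor inside one summand, with no smaller excess.

If this minor is not irreducible, apply (O1), or (O2), or the procedure above to a proper definable subspace and its complement. Each such step lowers $\mu$ without lowering $h$, so the process ends at an irreducible minor. ∎

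### A.3 An Extremal Cloud

Fix $d\ge100$, and put
$$K=\sqrt d/10,\qquad \ell_0=\lceil\sqrt{2d}\,\rceil,\qquad\Lambda=\log_2\big(d(\ell_0+3)\big).$$
Call a subspace *small* if its dimension is at most $d/4$.

Let $X$ be irreducible, with $0<\dim X\le d$. A *marking* of $X$ is a color class $S$ of nonzero vectors, together with a definable equivalence relation on $S$ whose classes span small subspaces. We call these classes *cells*. Singleton cells always give a marking.

Let $N$ be the number of cells. Let $\ell$ be the largest integer in $[1,\ell_0]$ such that all cosines between points of different cells are at most $1/\ell$. The *cost* of the marking is
$$\ell_0-\ell+\min(\log_2N,\Lambda).$$
If $\ell=\ell_0$, Lemma 2.4 applied to one point from each cell gives $N\le d(\ell_0+3)$. In that case the cost is exactly $\log_2N$.

Let $\psi(X)\in[0,\ell_0+\Lambda]$ be the least cost of a marking. Set $\psi(X)=0$ if $\dim X=0$.

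A *restriction over $q$* of a marking consists of a $q$-definable set $S'\subseteq S$ and a $q$-definable equivalence relation on $S'$. We require its classes to span small subspaces, and points of $S'$ in the same cell to be equivalent.

**Lemma A.3.** *Let $X'$ be an irreducible minor of $X_q$. If a restriction over $q$ has $N'$ classes and is not orthogonal to $E(X')$, it induces a marking of $X'$ with at most $N'$ cells and no smaller $\ell$. In particular, $\psi(X')\le\psi(X)$ for every irreducible minor $X'$ of $X$.*

*Proof.* By (M2), the surviving points of $S'$ form a union of color classes of $X'$. By (M1), one of these classes consists of nonzero vectors. Restrict the relation to that class. Projection preserves distances within the class and does not increase its common norm, so it does not increase cosines.

For the last assertion, take $q$ empty and $S'=S$, which spans $E(X)$. ∎

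From now on, let $X$ maximize
$$\Phi(X)=h(X)-\frac{2\dim X}{K}-8\psi(X)$$
among irreducible clouds of dimension at most $d$. The maximum exists because $\Phi$ takes finitely many values. Write $E=E(X)$ and $D=\dim X$.

**Proposition A.4.** *If $D>d/2$, then $w(X)=10$.*

*Proof.* We will repeatedly use $1\le K\le K^2<D/50$.

**Step 1: consequences of maximality.** Let $X'$ be an irreducible minor with $h(X')\ge h(X)-2s$. Maximality gives
$$\frac{2(D-\dim X')}{K}+8\big(\psi(X)-\psi(X')\big)\le2s .$$
Both summands are nonnegative, so
$$\dim X'\ge D-Ks,\qquad\psi(X')\ge\psi(X)-s/4. \tag{1}$$
If $p$ is a tuple of length $s$, this applies to every minor obtained by applying Lemma A.2 to $X_p$. Taking $s=0$ and using Lemma A.2, we also obtain
$$h(X')<h(X)\quad\text{for every minor $X'$ with }\dim X'<D. \tag{2}$$

The $q$-definable vectors form a vector space. We can pass to $X_q$ and apply (O2) to an orthogonal basis of this space. By (2), it follows that for every nonempty tuple $q$,
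$$\text{the $q$-definable vectors span fewer than $2|q|$ dimensions.} \tag{3}$$

**Step 2: the subspaces $L(q)$.** Let $p$ have length $s\le3+3K$, so that $Ks\le6K^2<d/8$. If $U$ is definable in $X_p$, apply Lemma A.2 to $U\oplus U^\perp$. By (1),
$$\dim U\le Ks\quad\text{or}\quad\dim U\ge D-Ks>d/4. \tag{4}$$
Thus small subspaces definable in $X_p$ have dimension at most $Ks$, and the sum of two of them is again small. The sum of all of them therefore has dimension at most $Ks$.

In particular, for $|q|\le4$ there is a largest small $q$-definable subspace $L(q)$, and $\dim L(q)\le K|q|$. It contains the entries of $q$, and it can only grow when entries are added.

The map $q\mapsto L(q)$ is definable. Indeed, suppose a definable map $U$ has $U(q)=L(q)$, and let $q'$ have the same type as $q$. Then $U(q')$ has the same dimension as $L(q)$, so it lies in $L(q')$. By symmetry, $\dim L(q')=\dim L(q)$, and hence $U(q')=L(q')$. We can therefore define $L$ separately on each type.

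We claim that for $|q|\le3$ and $z\in X$,
$$z\in L(q)\quad\Longrightarrow\quad L(qz)=L(q). \tag{5}$$
Extend $q$ to a tuple $p$ by adding points of $X\cap L(q)$ that form a basis for the span of that set. Then $|p|\le3+3K$. Each $z\in X\cap L(q)$ is singled out in $X_p$ by its color, its norm and its inner products with this basis. So each $L(qz)$ is definable in $X_p$, and
$$\sum_{z\in X\cap L(q)}L(qz)$$
is small. This sum is also $q$-definable, so it lies in $L(q)$. This proves (5).

It follows that for $|q|\le2$, and for points $y,z$ with $\dim L(qy)=\dim L(qz)$,
$$z\in L(qy)\quad\Longleftrightarrow\quad L(qz)=L(qy). \tag{6}$$

**Step 3: a homogeneous family of cells.** Choose a marking of least cost, on a class $S$. The dimension of $L(y)$ is constant on $S$. By (6), the sets $S\cap L(y)$ are the cells of a marking. The original cell of $y$ spans a small $y$-definable subspace, so it lies in $L(y)$. The new marking is thus coarser, and it also has least cost. We work with this marking and call its cells $S_1,\dots,S_N$.

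Consider a restriction over $q$, with $|q|\le3$ and $S'\not\subseteq L(q)$. The span of $S'$ is $q$-definable, so it is not small. Lemma A.2 and (1) give an irreducible minor $X'$ of $X_q$ whose span has codimension at most $3K<d/4$ in $E$. Thus $S'$ is not orthogonal to $E(X')$, and Lemma A.3 applies. By (1),
$$\text{the induced marking of $X'$ has cost at least }\psi(X)-3/4. \tag{7}$$

Suppose that $\ell<\ell_0$. Then the largest cosine $\rho$ between different cells satisfies $0<\rho<1$ and $\rho\le1/\ell$. Let $y$ belong to a pair attaining it. Restrict the cells to the set of points of $S\setminus L(y)$ at cosine $\rho$ from $y$.

In the minor $X'$ of $X_y$, the point $y$ is either discarded or alone in its color class. In both cases $y\perp E(X')$. The newly marked points therefore have squared norm at most $(1-\rho^2)\|y\|^2$. Those in different cells have squared distance at least $2(1-\rho)\|y\|^2$. Their cosines are thus at most $\rho/(1+\rho)\le1/(\ell+1)$. The cost has dropped by at least one, contradicting (7).

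Hence $\ell=\ell_0$ and $\psi(X)=\log_2N$. Now (7) gives:
$$\text{if $|q|\le3$, a restriction over $q$ with $S'\not\subseteq L(q)$ has more than $N/2$ classes.} \tag{8}$$

For $|q|\le3$, put $I(q)=\{i:S_i\subseteq L(q)\}$. By (5), every cell that meets $L(q)$ is contained in it. A function of cells is called $q$-definable if it is $q$-definable as a function of their representatives. We establish three properties.

**(A)** *For $|q|\le3$, every $q$-definable function of a cell is constant outside $I(q)$.*

Otherwise, one of its level sets outside $I(q)$ consists of at most $N/2$ cells. This contradicts (8).

**(B)** *For $|q|\le2$ and $y\in S_i$, we have $I(qy)=I(q)\cup\{i\}$.*

If $i\in I(q)$, use (5). Otherwise, let $S'$ consist of the points $z$ for which $qz$ has the same type as $qy$. This set misses $L(q)$, and by (A) it meets every cell outside $I(q)$. By (6), the sets $S'\cap L(qz)$, for $z\in S'$, are the classes of a restriction.

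The class of $z$ meets exactly the cells indexed by $I(qz)\setminus I(q)$. The number of these cells is the same for all $z\in S'$, and different classes meet different cells. By (8), that number is one.

**(C)** *For $|q|\le2$, every $q$-definable function of two cells is constant on pairs of distinct indices outside $I(q)$.*

Fix the first cell by choosing a representative. By (A) and (B), the value does not depend on the second cell. This common value is a $q$-definable function of the first cell, so (A) applies again.

**Step 4: each cell spans a line.** Let $B_i$ be the span of $S_i$, and let $P_i$ be the projection onto $B_i$. By irreducibility, these spaces have a common dimension $b\le K$, and
$$\sum_iP_i=\lambda I,\qquad\lambda=Nb/D .$$
For every subspace $U\subseteq E$, with projection $P_U$, we therefore have
$$\sum_i\operatorname{tr}(P_iP_U)=\lambda\dim U. \tag{9}$$
Taking $U=L(q)$ gives $|I(q)|\le NK|q|/D\le N|q|/50$. Also, $N\ge D/b>50K$. Define
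$$\operatorname{supp}x=\{i\in I(x):P_ix\ne0\}.$$

Assume for a contradiction that $b\ge2$. We first show that $P_ix=0$ whenever $i\notin I(x)$.

Suppose this fails for some $x$. By (A) and (C), the vectors $v_i=P_ix$, for $i\notin I(x)$, have a common positive norm and a common pairwise inner product. They are not all equal: that would give $\lambda\ge N-|I(x)|\ge49N/50$, whereas $\lambda<N/50$. They are therefore distinct and equidistant. Their differences span an $x$-definable space $U$ of dimension $N-|I(x)|-1>K$. By (4), $\dim U\ge D-K$.

Let $i\notin I(x)$ and $y\in S_i$. By (A) and (B), $\langle y,v_j\rangle$ is constant for $j\notin I(x)\cup\{i\}$. So $B_i$ is orthogonal to the differences of these $v_j$, which span a hyperplane of $U$. Hence $\operatorname{tr}(P_iP_U)\le1$. Now (9) gives
$$\frac{Nb}{D}(D-K)\le N+b\,\frac{NK}{D}.$$
This says that $b(1-2K/D)\le1$, which is false.

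Thus $P_ix=0$ for all $x$ and all $i\notin I(x)$. Applying this to $x\in S$ shows that the spaces $B_i$ are mutually orthogonal. Consequently,
$$N=D/b,\qquad x=\sum_{i\in\operatorname{supp}x}P_ix,\qquad|\operatorname{supp}x|\le K/b .$$

Suppose that all supports have size at most one. Pass to $X_y$ for some $y\in S_1$, and split it along $B_1\oplus B_1^\perp$ using (O1) and (O4). Both parts have dimension at most $D-2$, and one of them has $w\ge w(X)-1$. This contradicts (2).

So some color class has supports of size $r\ge2$. By (C), every pair of indices lies in the same positive number of these supports. Choose $x,x'$ independently and uniformly among the points of this class whose support contains $1$. The probability that their supports share another index is at most
$$\frac{(r-1)^2}{N-1}\le\frac{r^2}{N}\le\frac{K^2}{D}<\frac12 .$$

Next, sum the projections onto the lines $\mathbb RP_iz$, over all $z$ in the class and all $i\in\operatorname{supp}z$. This operator is definable, so it is scalar. Restricting it to $B_1$ shows that the mean squared cosine between $P_1x$ and $P_1x'$ is $1/b$. These two vectors are thus parallel with probability at most $1/2$.

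We can therefore choose $x,x'$ whose supports meet only in $1$, and for which $P_1x$ and $P_1x'$ are independent. The index $1$ is determined by the pair $(x,x')$. So $P_1x,P_1x',x,x'$ are four independent $(x,x')$-definable vectors, contradicting (3). We conclude that $b=1$.

**Step 5: the shape of $S$.** Choose unit vectors $u_i\in B_i$. By (C), $|\langle u_i,u_j\rangle|$ is constant for $i\ne j$. If the constant is zero, the $u_i$ form an orthonormal basis of $E$.

Otherwise, choose signs so that $\langle u_1,u_i\rangle>0$ for all $i\ge2$. By (C), applied over a point of $S_1$, the products $\langle u_i,u_j\rangle$ have a common value $\sigma\ne0$ for distinct $i,j\ge2$. After changing the sign of $u_1$ if necessary, all off-diagonal Gram entries equal $\sigma$.

The eigenvalues of this Gram matrix are $1-\sigma>0$ and $1+(N-1)\sigma$, and these differ. Every nonzero eigenvalue equals $\lambda$, so the second one is zero. The $u_i$ therefore form a regular simplex, with $N=D+1$.

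In both cases, any $D$ of the $u_i$ are independent. The cells have a common size, which is one or two, and $S$ sums to zero. Hence $S$ is a cross-polytope, a regular simplex, or the union of a regular simplex and its negative.

**Step 6: every point lies in the span of two cells.** We first show that every nonzero $x$ has nonempty support. If $\operatorname{supp}x$ is empty, the same holds throughout the color class of $x$. By (A) and irreducibility, there is then $a>0$ such that every $x'$ in this class satisfies
$$|\langle x',u_i\rangle|=\begin{cases}0,&i\in I(x'),\\ a,&i\notin I(x').\end{cases}$$
By (A), $\langle P_ix,x'\rangle$ has a single value, $a^2$ or $-a^2$, for $i\notin I(xx')$. Therefore
$$\lambda|\langle x,x'\rangle|\ge a^2\big(N-2|I(xx')|\big)\ge a^2N/2\ge\lambda\|x\|^2/2 .$$
But $\sum x'x'^T$, taken over the class, is scalar. So the mean squared cosine between $x$ and $x'$ is $1/D<1/4$, a contradiction.

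For $x\ne0$, the vector $\sum_{i\in\operatorname{supp}x}P_ix$ is thus nonzero. It is $x$-definable, so by (3) it is parallel to $x$. Hence $x$ is a linear combination of the $u_i$ with $i\in\operatorname{supp}x$, with all coefficients nonzero. These $u_i$ lie in $L(x)$, so there are at most $K$ of them.

Suppose that some color class has supports of size $r\ge3$. By (C), every pair of indices occurs in one of these supports. For each pair $\{i,j\}\subset\{1,2,3\}$, independently choose a uniform point $x_{ij}$ of the class whose support contains $i$ and $j$.

By (A) and (B), any other given index lies in $\operatorname{supp}x_{ij}$ with probability $(r-2)/(N-2)$. Consider the event that one of the three supports contains all of $1,2,3$, or that two of them share an index greater than $3$. Its probability is at most
$$\frac{3(r-2)+3(r-2)^2}{N-2}\le\frac{3K^2}{D-2}<1 .$$

Choose the points so that this event does not occur. The pairwise intersections of their supports are then $\{1\}$, $\{2\}$ and $\{3\}$. Consequently, the six vectors
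$$P_1x_{12},\quad P_2x_{23},\quad P_3x_{13},\quad x_{12},\quad x_{23},\quad x_{13}$$
are $(x_{12},x_{23},x_{13})$-definable. They are independent, because they involve at most $3K<D$ of the $u_i$, and each support has an index belonging to neither of the others. This contradicts (3). All supports therefore have size at most two.

**Step 7: identifying $X$.** Fix a color and real numbers $\alpha,\beta$. For nonparallel $y,z\in S$, let $\chi(y,z)$ indicate whether $X$ has a point of that color at $\alpha y+\beta z$. We claim that $\chi(y,z)$ depends only on $\langle y,z\rangle$.

Fix $y$. In the two simplex cases, each inner product that occurs between $y$ and a nonparallel point selects exactly one point in every other cell. By (A), $\chi(y,\cdot)$ is constant on the selected points.

In the cross-polytope case, $\sum_{z\in S,\,z\perp y}\chi(y,z)z$ is $y$-definable and orthogonal to $y$. It vanishes by (3), so $\chi(y,z)=\chi(y,-z)$. Thus $\chi(y,\cdot)$ is a function of cells, and (A) applies again.

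In all cases, the resulting constants are definable functions of $y$, so they are constant on $S$. This proves the claim.

Now let $Y\equiv_{3,3}X$, and let $S_Y$ be the class with the same color as $S$. The two classes have the same size, the same norm and the same Gram matrices of triples. If one is closed under negation, so is the other. These facts force $S_Y$ to be congruent to $S$. This is immediate for a simplex or a cross-polytope. For two opposite simplices, having cosine $1$ or $-1/D$ is an equivalence relation on $S_Y$, and its two classes are opposite regular simplices.

Two further statements transfer from $X$ to $Y$, since they are expressed by closed $3$-terms of depth three:

- Every point lies in the span of two nonparallel points of the distinguished class.
- For each color and each $\alpha,\beta$, the indicator $\chi(y,z)$ is the function of $\langle y,z\rangle$ found above.

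A linear isometry taking $S$ onto $S_Y$ therefore takes $X$ onto $Y$ and preserves colors. Hence $w(X)=10$. ∎

### A.4 Completing the Proof

Let $H(d)$ be the largest excess of a cloud of dimension at most $d$. Then $H(0)=20$, and $H(d)<120$ for $d<100$.

Let $d\ge100$, and let $X$ be the extremal cloud of Section A.3. By Proposition A.4, either $\dim X\le d/2$ or $h(X)\le20$. In both cases,
$$\Phi(X)\le h(X)\le H(\lfloor d/2\rfloor).$$
By Lemma A.2, every cloud of dimension at most $d$ has an irreducible minor $X'$ with no smaller excess. This minor satisfies
$$h(X')\le\Phi(X')+\frac{2d}{K}+8(\ell_0+\Lambda)\le H(\lfloor d/2\rfloor)+20\sqrt d+8(\ell_0+\Lambda).$$
Thus $H(d)\le H(\lfloor d/2\rfloor)+O(\sqrt d)$. Summing over successive halvings gives $H(d)\le2c_0\sqrt d$ for all $d\ge1$, with $c_0$ independent of $n$.

Every $X\in\mathbb R^{d\times n}$ therefore satisfies
$$w(X)=\tfrac12\big(\dim X+h(X)\big)\le d/2+c_0\sqrt d\le k .$$
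Suppose the test gives $X$ and $Y$ the same output after $T\ge\Delta(3n+1)+1$ iterations. Lemma 2.1 gives $X\equiv_{k+1,\Delta\mu(X)}Y$, and the definition of $w$ yields $X\cong Y$. The converse holds because the test is invariant. This proves Theorem 3.2. ∎
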